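# Linear Descriptions of the Quadratic Knapsack Polytope Beyond Two Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg, Rendl and Weismantel described the quadratic knapsack polytope of the constraint $\sum x_i\le 2$. We extend this to arbitrary weights $a_1\le\dots\le a_n$ and capacity $b$. Let $m\ge2$ be least with $a_2+a_{m+1}+a_{m+2}>b$. For $m=2$ we list all facets. For every $m$ we give a complete, in general redundant, description with coefficients from a finite set that depends on $m$ only. No finite set suffices for any class of knapsacks with unbounded $m$. We also bound the number of facets from both sides. If no four items fit together, we prove that a smallest linear extended formulation has exactly one inequality per feasible set.

**Key words:** Quadratic knapsack problem, complete descriptions, facets, 0/1 polytopes, extended formulations.

## 1 Introduction

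Relaxations of the quadratic knapsack problem are tightened by inequalities from its polytope, but that polytope is completely known in very few cases. Theorem 5.5 of Helmberg, Rendl and Weismantel [8] settles the case in which any two items, and no more, may be chosen. We determine how far this theorem extends.

Let $N=\{1,\dots,n\}$, $n\ge3$, be a set of items with weights $0<a_1\le\dots\le a_n\le b$, and put $a_j=\infty$ for $j>n$. The problem is

$$\text{(QK)}\qquad \text{Maximize } x^tCx\quad\text{subject to } a^tx\le b,\quad x\in\{0,1\}^n .$$

Let $\mathcal F=\{S\subseteq N: a(S)\le b\}$ be the family of feasible sets. For $S\in\mathcal F$ and $i\le j$, put $y^S_{ij}=1$ if $i,j\in S$ and $y^S_{ij}=0$ otherwise. The quadratic knapsack polytope is

$$\mathcal Q=\operatorname{conv}\{y^S:S\in\mathcal F\}.$$

We identify $y_{ji}$ with $y_{ij}$. Coordinates of infeasible pairs are deleted and read as zero. If $d$ coordinates remain, then the $d+1$ points $y^S$ with $|S|\le2$ are affinely independent, so $\mathcal Q$ is full-dimensional.

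Our results are expressed by two parameters,

$$m=\min\{r\ge2: a_2+a_{r+1}+a_{r+2}>b\},\qquad p=|\{(i,j): j\ge i+2,\ a_i+a_{i+1}+a_j\le b\}|.$$

The theorem of [8] has $m=2$ and $p=0$. We prove the following.

- If $m=2$, that is, if every feasible triple contains item 1, all facets can be listed (Theorem 3.1).
- For every knapsack, $\mathcal Q$ has a complete description whose coefficients are rationals with $O(m^3\log m)$ bits, regardless of $n$, $a$ and $b$ (Theorem 4.1). Conversely, every list of positive integers with at most $(m-3)/12$ bits in total occurs, up to scaling, in a facet (Theorem 4.2).
- The number of facets is at least $2^{p/16}$ and at most $d+1+(3p+3)^{9p+6}$ (Theorem 5.1).
- If no four items fit together, the least number of inequalities in a linear extended formulation is exactly $|\mathcal F|$ (Theorem 6.1).

Classes of facets of $\mathcal Q$ appear in [5, 8, 10, 13], following the study of the unconstrained case in [14]. We know of no earlier complete description for all $n$ in which three items may fit. The closest work on three items concerns the cone generated by triangles [3] and the cones of margins of three-way tables. For the latter, exponentially many facets are exhibited in [4]. De Loera and Onn [2] proved that tables with three layers are universal for linear programming, which is the model for Theorem 4.2. Exponential lower bounds for extended formulations of the unconstrained polytope are due to Fiorini et al. [6]. The counting argument of Kaibel and Weltge [11] gives the lower bound $\sum_{S\in\mathcal F}2^{-|S|}$ for $\mathcal Q$. For $\sum x_i\le3$ this is asymptotically one eighth of the true value.

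Section 2 provides two tools. Section 3 treats the case $m=2$ and Section 4 treats general weights. Facets are counted in Section 5, and Section 6 deals with extended formulations.

## 2 Valid Inequalities

For an affine function $f(y)=c_0+\sum_{i\le j}c_{ij}y_{ij}$ we write $f(S)=f(y^S)$. These functions are the polynomials of degree at most two in $x$, restricted to $\mathcal F$. We call $f$ *valid* if it is nonnegative on $\mathcal F$, and we denote its set of zeros in $\mathcal F$ by $Z(f)$. A valid $f\neq0$ is a *facet* if every affine function vanishing on $Z(f)$ is a multiple of $f$. Positive multiples of a facet are identified. Every valid function is a nonnegative combination of facets.

**Splitting the Feasible Sets.**

Suppose that $\mathcal F$ is partitioned into nonempty classes $\mathcal F_e$, and that the indicator of $\mathcal F_e$ is an affine function $\lambda_e$. Suppose further that the $\lambda_e$, together with a set $W$ of coordinates, form a basis of the affine functions. For $g\in\mathbb R^W$ put

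$$Q_e=\operatorname{conv}\{y^S_W:S\in\mathcal F_e\},\qquad h_e(g)=\max_{z\in Q_e}g^tz,\qquad f_g=\sum_eh_e(g)\lambda_e-g^ty_W .$$

Each $f_g$ is valid. Let $R=\sum_eQ_e$ be the Minkowski sum. The next lemma is a form of the Cayley trick [9].

**Lemma 2.1** *The polytope $R$ is full-dimensional. The facets of $\mathcal Q$ are the functions $f_g$ for which $g$ is an outer facet normal of $R$, and the functions $\lambda_e$ for which $\sum_{e'\ne e}Q_{e'}$ is full-dimensional.*

**Proof.** If $g$ is constant on every $Q_e$, then $f_g$ vanishes on $\mathcal F$, and hence $g=0$. So $R$ is full-dimensional.

Let $f=\sum_e\gamma_e\lambda_e-g^ty_W$ be a facet. Validity gives $\gamma_e\ge h_e(g)$ for all $e$. If this is strict for some $e$, then $\lambda_e$ vanishes on $Z(f)$, so $f$ is a multiple of $\lambda_e$. Otherwise $f=f_g$ with $g\ne0$.

Now consider any function $f'=\sum_e\gamma'_e\lambda_e-g'^ty_W$. It vanishes on $Z(f_g)$ exactly if, for each $e$, the vector $g'$ takes the constant value $\gamma'_e$ on the face of $Q_e$ maximizing $g$. Such functions correspond bijectively to the vectors $g'$ that are constant on the face of $R$ maximizing $g$. They form a line exactly if that face is a facet of $R$.

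Likewise, $f'$ vanishes on $Z(\lambda_e)$ exactly if $g'$ takes the constant value $\gamma'_{e'}$ on $Q_{e'}$ for all $e'\ne e$. This makes $f'$ a multiple of $\lambda_e$ in all cases exactly if it forces $g'=0$. ■

**Example 2.2** Let $N=L\cup H$ be a partition such that no three items of $H$ fit together. For each feasible $e\subseteq H$ let $\mathcal F_e=\{S\in\mathcal F:S\cap H=e\}$. The indicators are

$$\lambda_{\{j,k\}}=y_{jk},\qquad \lambda_{\{j\}}=y_{jj}-\sum_{k\in H\setminus\{j\}}y_{jk},\qquad \lambda_\emptyset=1-\sum_{j\in H}y_{jj}+\sum_{j<k\in H}y_{jk}. \tag{1}$$

Here $W$ consists of the coordinates with an index in $L$. For $L=\emptyset$ the inequalities $\lambda_e\ge0$ are those of [8, Theorem 5.5].

**Facets from Cliques.**

The second tool produces facets without a dimension count. The empty set and single nodes count as cliques.

**Lemma 2.3** *Let $G$ be a graph on a subset of $N$ all of whose cliques are feasible, and let $f$ be an affine function that is nonnegative on the cliques. Let $\psi(f)$ be a fixed linear combination of the values of $f$ on cliques, with $\psi(f)\ne0$. Then $\mathcal Q$ has a facet $f'$ with $\psi(f')\ne0$ that vanishes on every clique on which $f$ vanishes.*

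**Proof.** Add to $f$ a large multiple of the sum of all coordinates that correspond neither to a node nor to an edge of $G$. The result is valid and agrees with $f$ on the cliques. Write it as a positive combination of facets. Each of them vanishes on the cliques where $f$ does, and $\psi$ is nonzero on at least one. ■

## 3 One Light Item

Assume $a_2+a_3+a_4>b$ and apply Example 2.2 with $L=\{1\}$. We define a graph $G$ on the nodes

$$U=\{0\}\cup\{j\ge2:a_1+a_j\le b\}.$$

It has one edge for each $e\subseteq H$ such that $e\cup\{1\}$ is feasible. A pair $\{j,k\}$ gives the edge $jk$, a singleton $\{j\}$ gives the edge $0j$, and the empty set gives a loop at $0$. A loop is an odd cycle, and an isolated node is a bipartite component. Put

$$\delta_j=y_{1j}\quad(j\in U\setminus\{0\}),\qquad \delta_0=2y_{11}-\sum_{j\in U\setminus\{0\}}y_{1j}.$$

We write $E(A)$ for the edges inside $A$, including the loop if $0\in A$, and $E(A,C)$ for the edges between $A$ and $C$.

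**Theorem 3.1** *If $a_2+a_3+a_4>b$, then $\mathcal Q$ is described by $\lambda_e\ge0$ for all functions in (1), together with*

$$\sum_{u\in A}\delta_u-\sum_{u\in B}\delta_u\ \le\ 2\sum_{e\in E(A)}\lambda_e+\sum_{e\in E(A,C)}\lambda_e \tag{2}$$

*for all partitions $U=A\cup B\cup C$ with $A\cup B\ne\emptyset$, empty parts being allowed.*

*Inequality (2) defines a facet if and only if the edges $E(A,B)$ connect $A\cup B$ and the subgraph induced by $C$ has no bipartite component. The inequality $\lambda_e\ge0$ defines a facet if and only if $G-e$ has no bipartite component, where $G-e=G$ if $e$ is not an edge.*

**Proof.** The passage from $y_W$ to $\delta$ is an invertible linear map. In the coordinates $\delta$, the polytope $Q_e$ is the segment from the origin to $\chi_u+\chi_v$ if $e$ is the edge $uv$, where $\chi$ denotes incidence vectors. If $e$ is not an edge, $Q_e$ is the origin. Hence $h_e(\beta)=\max\{0,\beta_u+\beta_v\}$ for edges, and (2) is the inequality $f_\beta\ge0$ for $\beta=\chi_A-\chi_B$.

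For any graph on $U$, consider the equations $\beta_u+\beta_v=0$, one for each edge. Their solution space has one basis vector per bipartite component, equal to $1$ and $-1$ on its two sides and to $0$ elsewhere. With Lemma 2.1 this proves the criterion for $\lambda_e$.

Since $R$ is a sum of segments, $\beta\ne0$ is a facet normal exactly if the segments orthogonal to $\beta$ span a hyperplane. This means that the edges with $\beta_u+\beta_v=0$ form a graph on $U$ with exactly one bipartite component. In that case $\beta$ is a positive multiple of some $\chi_A-\chi_B$. For this vector the orthogonal edges are $E(A,B)\cup E(C)$, which gives the stated criterion. By Lemma 2.1 there are no other facets. ■

The last step follows the known analysis of the polytope of degree sequences [12, 15].

**Example 3.2** For $\sum x_i\le2$ the graph $G$ is a star with a loop at its centre, and the facets reduce to those of [8]. For $x_1+2(x_2+\dots+x_n)\le5$ it is a complete graph with one loop. With $n=3$ we obtain the 16 facets of the boolean quadric polytope on three items.

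## 4 General Weights

**A Finite Set of Coefficients.**

Take $L=\{1,\dots,m\}$ in Example 2.2. By the definition of $m$, every feasible set has one of the forms

$$S,\qquad S\cup\{j\},\qquad\{j,k\},\qquad\{1,j,k\}\qquad(S\subseteq L,\ j,k\in H). \tag{3}$$

Put

$$D=\tbinom{m+1}2+4m+11,\qquad \Delta=2^{m+2}(m+2)!,\qquad B_m=D!\,(2\Delta^2)^D=2^{O(m^3\log m)}.$$

Let $\Gamma_m$ be the set of fractions whose numerator and denominator have absolute value at most $B_m$.

**Theorem 4.1** *For every knapsack, the ratio of any two nonzero coefficients of a facet of $\mathcal Q$ lies in $\Gamma_m$. Consequently $\mathcal Q$ is described by $\lambda_e\ge0$ for all functions in (1), together with*

$$g^ty_W\le\sum_eh_e(g)\,\lambda_e(y)\qquad\text{for all } g\in\Gamma_m^W. \tag{4}$$

**Proof.** Let $f$ be a facet. The equations $f'(S)=0$, $S\in Z(f)$, define a line in the space of coefficients of $f'$. We group the unknowns as follows:

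- the vector $q$, consisting of $c_0$ and the $c_{ii'}$ with $i,i'\in L$;
- for each $j\in H$ the vector $u_j$, consisting of $c_{jj}$ and the $c_{ij}$ with $i\in L$;
- the $c_{jk}$ with $j<k$ in $H$.

We first rewrite the system. By (3), $c_{jk}$ occurs only in the equations of $\{j,k\}$ and $\{1,j,k\}$. If both sets are in $Z(f)$, call $jk$ a *tie* and replace the second equation by the difference

$$c_{11}+c_{1j}+c_{1k}=0 .$$

Now each $c_{jk}$ occurs in at most one equation.

Consider a component $K$, with at least one edge, of the graph formed by the ties. If $K$ is not bipartite, its tie equations are equivalent to $2c_{1j}+c_{11}=0$ for all $j\in K$. If $K$ is bipartite, introduce an unknown $t_K$ and replace them by $2c_{1j}+c_{11}=\pm t_K$ for $j\in K$, the sign being given by the side of $j$. The solution space is still a line, and all entries of the system are integers of absolute value at most 2.

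Fix two nonzero coefficients of $f$. Their indices involve a set $J$ of at most four items of $H$. We keep these two unknowns, the vector $q$, the $u_j$ with $j\in J$, and the $t_K$ for which $K$ meets $J$. These are at most $D$ unknowns.

All other unknowns will be eliminated. Recall that eliminating unknowns whose columns have rank $r$ yields equations whose entries are minors of order $r+1$, obtained by bordering a nonsingular $r\times r$ submatrix. We proceed in three steps.

1. Each remaining $c_{jk}$ is eliminated by deleting its equation, if it has one.
2. For $j\notin J$, the equations containing $u_j$ now involve only $u_j$, $q$ and at most one $t_K$. Since $u_j$ has at most $m+1$ entries, its elimination yields equations in $q$ and $t_K$ with entries bounded by $\Delta$.
3. Each remaining $t_K$ now occurs only together with $q$. Its elimination yields equations in $q$ with entries bounded by $2\Delta^2$.

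The final system has at most $D$ unknowns and integer entries bounded by $2\Delta^2$. It defines the projection of our line, which is again a line because the two chosen coefficients are nonzero. By Cramer's rule this line is spanned by an integer vector with entries bounded by $B_m$. This proves the first assertion.

The $\lambda_e$ do not involve the coordinates in $W$, so the entries of $-g$ are coefficients of $f_g$. If $f_g$ is a facet, scale it so that one nonzero entry of $g$ is $\pm1$. Then $g\in\Gamma_m^W$, and the second assertion follows from Lemma 2.1. ■

Bounds that do not depend on the number of blocks are familiar from multistage integer programming [1]. The point here is that the ties can be rewritten to give such a block structure.

**Prescribed Coefficients.**

A *chain of length $s$* is a sequence $z_0=0,\ z_1=1,\ z_2,\dots,z_s$ such that $z_t=z_{i(t)}+z_{j(t)}$ with $0\le i(t),j(t)<t$ for all $t\ge2$. We encode its additions by points and lines, in the manner of von Staudt.

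**Theorem 4.2** *If $m\ge6s+3$, then for every chain of length $s$ there is a facet of $\mathcal Q$ in which the coefficients of $y_{13},y_{14},\dots,y_{1,s+2}$ are a nonzero multiple of $(z_1,\dots,z_s)$.*

**Proof.** By minimality of $m$, any two of the items $3,\dots,m+1$ fit together with item 1, and also with item 2.

The *points* are the triples $(t,0,t)$ and $(t,t,0)$ for $0\le t\le s$, and the triples $(t,i(t),j(t))$ for $2\le t\le s$. Every point $(t_1,t_2,t_3)$ satisfies $z_{t_1}=z_{t_2}+z_{t_3}$. The *lines* are the pairs $(\nu,t)$ with $\nu\in\{1,2,3\}$ and $0\le t\le s$. The point $(t_1,t_2,t_3)$ lies on the three lines $(\nu,t_\nu)$.

Identify the lines and the points other than the origin $(0,0,0)$ with distinct items from $3,\dots,m+1$. At most $6s+2$ items are needed. Let line $(1,t)$ be item $t+2$ for $t\ge1$. In the graph $G$, join each of these points to its three lines, and join items 1 and 2 to all these points and lines, but not to each other. All cliques of $G$ are feasible.

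We define $f$. Let $c_0=c_{11}=c_{22}=0$ and $M=\max_t z_t$. For a point $v=(t_1,t_2,t_3)$ put $(c_{1v},c_{2v})=(z_{t_1},z_{t_2})$. For a line $w=(\nu,t)$ put

$$(c_{1w},c_{2w})=(-z_t,\,0),\quad(0,\,-z_t),\quad(-M,\ z_t-M)\qquad\text{for }\nu=1,2,3\text{ respectively}.$$

Choose the remaining diagonal coefficients, and then the coefficients of the incident pairs, so that

$$\min\{f(X),\,f(X\cup\{1\}),\,f(X\cup\{2\})\}=0$$

for each nonempty clique $X$ avoiding 1 and 2. Then $f$ is nonnegative on all cliques.

Let $v=(t_1,t_2,t_3)$ be a point and $w=(\nu,t_\nu)$. Put $X=\{v,w\}$, or $X=\{w\}$ if $v$ is the origin. The increments of $f$ from $X$ to $X\cup\{1\}$ and to $X\cup\{2\}$ are

$$(0,\,z_{t_2}),\quad(z_{t_1},\,0),\quad(z_{t_1}-M,\ z_{t_1}-M)\qquad\text{for }\nu=1,2,3.$$

So $f$ vanishes on $X$ and $X\cup\{1\}$ if $\nu=1$, on $X$ and $X\cup\{2\}$ if $\nu=2$, and on $X\cup\{1\}$ and $X\cup\{2\}$ if $\nu=3$. It also vanishes on $\emptyset$, $\{1\}$ and $\{2\}$.

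Lemma 2.3 gives a facet $f'$ with all these zeros and with $c'_{13}\ne0$. The last three zeros give $c'_0=c'_{11}=c'_{22}=0$. Put

$$\xi_t=-c'_{1,(1,t)},\qquad\eta_t=-c'_{2,(2,t)},\qquad\zeta_t=c'_{2,(3,t)}-c'_{1,(3,t)}.$$

The zeros belonging to a point $v=(t_1,t_2,t_3)$ imply

$$c'_{1v}=\xi_{t_1},\qquad c'_{2v}=\eta_{t_2},\qquad c'_{1v}-c'_{2v}=\zeta_{t_3},$$

where $c'_{1v}=c'_{2v}=0$ for the origin. Hence $\xi_0=\eta_0=\zeta_0=0$, and $\xi_{t_1}=\eta_{t_2}+\zeta_{t_3}$ for every point. The first two kinds of points give $\xi=\eta=\zeta$. The third kind gives $\xi_t=\xi_{i(t)}+\xi_{j(t)}$. Thus $\xi_t=z_t\xi_1$ for all $t$, and $\xi_1\ne0$. ■

By doubling and adding 1, any list of positive integers with $\ell$ binary digits in total can be placed in a chain of length at most $2\ell$. It therefore occurs, up to scaling, in a facet as soon as $m\ge12\ell+3$.

**Corollary 4.3** *The polytopes of a class of knapsacks can all be described, in the variables $y$, with coefficients from one finite set if and only if $m$ is bounded on the class.*

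**Proof.** If $m$ is bounded, apply Theorem 4.1. Conversely, every description of a full-dimensional polytope contains a multiple of each facet. The chain $z_t=2^{t-1}$ gives a facet with coefficient ratio $2^{s-1}$, where $s=\lfloor(m-3)/6\rfloor$. ■

## 5 The Number of Facets

Let $\phi$ denote the number of facets of $\mathcal Q$. If $p=0$, no three items fit, $\mathcal Q$ is a simplex, and $\phi=d+1$.

**Theorem 5.1** *For every knapsack, $\ 2^{p/16}\le\phi\le d+1+(3p+3)^{9p+6}$.*

**Proof.** Assume $p\ge1$. Let $p_i$ be the number of $j\ge i+2$ for which $\{i,i+1,j\}$ is feasible, so that $p=\sum_ip_i$.

*Upper bound.* The items that lie in a feasible triple are $1,\dots,n'$, where $n'=p_1+2\le p+2$. Call a feasible pair $i<j$ *inner* if $\{i,j,h\}$ is feasible for some $h>i$ with $h\ne j$, and *outer* otherwise. For an inner pair, $\{i,i+1,\max(j,i+2)\}$ is feasible. So there are at most $2p$ inner pairs. A feasible set contains at most one outer pair, because every pair other than its two last items is inner.

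We apply Lemma 2.1 to the following classes:

- for each outer pair $e$, the sets containing $e$, with indicator $y_e$;
- for each $j>n'$, the single set $\{j\}$, with indicator $y_{jj}-\sum_{k\ne j}y_{jk}$;
- all remaining sets, with indicator 1 minus the sum of the others.

Let $W$ consist of the inner pairs and the diagonal coordinates of $1,\dots,n'$. Then $w=|W|\le3p+2$, and there are at most $d+1$ classes.

At most $1+\binom{n'}2\le(p+2)^2$ classes contain more than one set. Hence a translate of $R$ is an integral polytope in $[0,(p+2)^2]^W$. We use the usual volume argument (see [7]). A triangulation of $R$ on its vertices has at most $w!\,(p+2)^{2w}$ simplices, and each facet of $R$ contains a facet of one of them. So $R$ has at most $(w+1)!\,(p+2)^{2w}\le(3p+3)^{3w}$ facets.

*Lower bound.* Let $l$ be the number of positive $p_i$. Since $p_i>p_{i+1}$ whenever $p_{i+1}>0$, we have $p_i\ge l-i+1$. Put $t=\lceil l/4\rceil$ and $E_s=\{2s-1,2s\}$ for $s\le t$. For $k>2t$, the set $E_s\cup\{k\}$ is feasible for an initial segment $s=1,\dots,\nu_k$ of these indices. Using $p_{2s-1}\ge4t-2s-1\ge4(t-s)$ we get

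$$\sum_k\nu_k=\sum_{s\le t}\bigl(p_{2s-1}-2(t-s)\bigr)\ge\frac12\sum_{s\le t}p_{2s-1}\ge\frac12\sum_{s\le t}p_{4s-3}\ge\frac p8 .$$

Let $G$ have the edges $E_s$, and join each $k$ with $\nu_k\ge1$ to both ends of $E_1,\dots,E_{\nu_k}$. Its maximal cliques are the feasible triangles $E_s\cup\{k\}$. An affine function may be prescribed freely on sets of size at most two, and on triangles it satisfies

$$f(ijk)=f(ij)+f(ik)+f(jk)-f(i)-f(j)-f(k)+f(\emptyset). \tag{5}$$

Declare each such $k$ either passive or active. For an active $k$, choose an item $\sigma_s(k)\in E_s$ for each $2\le s\le\nu_k$. Let $f$ be 1 on $\{1,2\}$, and on $\{k\}$ and all $\{\sigma_s(k),k\}$ for active $k$. Let $f$ be 0 on all other sets of size at most two. By (5), $f$ equals 1 on $\{1,2,k\}$ for passive $k$ and vanishes on all other triangles.

Lemma 2.3 gives a facet $f'$ that vanishes on the same cliques and has $f'(12)\ne0$. For active $k$, equation (5) applied to $f'$ gives

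$$f'(12)=f'(k)=f'(\{\sigma_s(k),k\}).$$

So $f'$ is a nonzero multiple of $f$ on the cliques, and different choices give different facets. Therefore

$$\phi\ge\prod_{k:\,\nu_k\ge1}(1+2^{\nu_k-1})\ge\prod_k2^{\nu_k/2}\ge2^{p/16}.\qquad■$$

**Example 5.2** Both orders of growth occur. For $a=(1,2,\dots,2)$ and $b=5$ we have $p=n-2$, and Theorem 3.1 gives $\phi=2^{O(p)}$. For $a=(2,2,3,\dots,3)$ and $b=8$ we have $p=2n-5$ and $m=n-1$. The choices $z_t=z_{t-1}+z_j$ with $1\le j<t$ produce $(s-1)!$ different chains, so Theorem 4.2 gives $\phi=2^{\Omega(p\log p)}$.

**Remark 5.3** For $\sum x_i\le k$ with $k\ge3$ we have $p=\binom{n-1}2$. Here $\mathcal Q$ lies in the simplex $\{y\ge0:\sum_{i\le j} y_{ij}\le\binom{k+1}2\}$, so the volume argument gives $\phi\le(d+1)\binom{k+1}2^d$. Thus $\phi=2^{\Theta(n^2)}$ for each fixed $k\ge3$.

## 6 Extended Formulations

A linear extended formulation of $\mathcal Q$ is a system of linear equations and inequalities whose solution set has $\mathcal Q$ as an affine image. Suppose that no four items fit, and introduce a variable $z_T$ for each feasible triple $T$. The system of [8] then extends to

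$$z_T\ge0,\qquad y_{ij}-\sum_{T\ni i,j}z_T\ge0,\qquad y_{ii}-\sum_{j\ne i}y_{ij}+\sum_{T\ni i}z_T\ge0,\qquad 1-\sum_iy_{ii}+\sum_{i<j}y_{ij}-\sum_Tz_T\ge0, \tag{6}$$

with one inequality for each feasible triple, pair, singleton and the empty set. Lift $y^S$ by setting $z_T=1$ for $T=S$ and $z_T=0$ otherwise. At this point the left hand side belonging to $S$ is 1 and all others are 0. So (6) describes the simplex spanned by the lifted points, and it projects onto $\mathcal Q$. We show that not a single inequality can be saved.

**Theorem 6.1** *Every linear extended formulation of $\mathcal Q$ has at least as many inequalities as there are feasible sets with at most three items. If no four items fit together, the minimum is therefore exactly $|\mathcal F|$. In particular, for $\sum x_i\le3$ it is $1+n+\binom n2+\binom n3$.*

**Proof.** We use the factorization theorem of Yannakakis [16] (see also [6]). It states that a formulation with $r$ inequalities yields $r$ nonnegative functions on the vertices, such that every facet is a nonnegative combination of them. The same then holds for every valid function.

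Let $\mathcal Z$ be a family of feasible sets of size at most three. A *cover* of $\mathcal Z$ is a collection $\mathcal A$ of nonempty subfamilies of $\mathcal Z$ with the following property: whenever $f$ is valid, $S\in\mathcal Z$ and $f(S)>0$, there is an $A\in\mathcal A$ that contains $S$ and on which $f$ is positive. The supports of the $r$ functions, restricted to $\mathcal Z$, form a cover. So it suffices to prove $|\mathcal A|\ge|\mathcal Z|$ for every cover.

Take a counterexample with $\mathcal Z$ minimal. Then

$$\text{no nonempty }\mathcal Z'\subseteq\mathcal Z\text{ includes }|\mathcal Z'|\text{ or more members of }\mathcal A. \tag{7}$$

Otherwise we could discard these members and restrict the others to $\mathcal Z\setminus\mathcal Z'$, obtaining a smaller counterexample. In particular, every member of $\mathcal A$ contains at least two sets.

*Step 1: weights.* Call $S$ *big* if $|S|\ge2$. Put $\hat S=S$ if $|S|=3$, and $\hat S=S\cup\{0\}$ otherwise. Big sets give distinct triples $\hat S$.

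Colour each element of $N\cup\{0\}$ independently, red with probability $1/4$ and blue otherwise. Let $\rho(S)$ be the number of red items in $S$, increased by $3-|S|$ if $0$ is red. This is an integer-valued affine function of $x$, so $(\rho-1)(\rho-2)$ is valid. On $\mathcal Z$ it is positive exactly if $\hat S$ is monochromatic.

For $A\in\mathcal A$ define

$$\mu(A)=\sum_{S\in A\text{ big}}\Pr\bigl[\hat T\text{ is monochromatic for all }T\in A\ \big|\ \hat S\text{ is red}\bigr].$$

For a fixed big $S$, the cover property shows that the terms belonging to $S$ sum to at least 1 over all $A\ni S$. Hence $\sum_A\mu(A)\ge n_{\rm big}$, the number of big sets in $\mathcal Z$.

We claim that $\mu(A)\le1$. Suppose the triples of the big sets in $A$ form a hypergraph with $c\ge1$ components. A component on $v$ elements has at most $\binom v3\le4^{v-3}$ triples. Given that one of them is red, the whole component is red with probability $4^{3-v}$. Independently, each other component is monochromatic with probability at most $(1/4)^3+(3/4)^3=7/16$. Thus

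$$\mu(A)\le c\,(7/16)^{c-1}\le1. \tag{8}$$

*Step 2: members of small weight.* Let $E$ be the graph of all pairs contained in some set of $\mathcal Z$.

- For $ij\in E$, the function $x_ix_j$ yields a member $A_{ij}$ consisting of $s\ge2$ sets that contain $i$ and $j$. Its weight is $s\,4^{1-s}\le1/2$. The intersection of its sets is exactly $\{i,j\}$.
- For $\{i\}\in\mathcal Z$, use $\tau(\tau-1)$ with $\tau=\sum_jx_j-2x_i$. It yields a member $A_i$ consisting of $\{i\}$ and of big sets that avoid $i$. The colour of $i$ is independent of all other colours, and it must agree with that of $0$. This multiplies the bound (8) by at most $3/4$, so $\mu(A_i)\le3/4$.
- If $\emptyset\in\mathcal Z$, the function $(\sum_jx_j-2)(\sum_jx_j-3)$ yields a member that contains $\emptyset$ and no big set. Its weight is 0.

All these members are distinct.

*Step 3: if $\{i\}\in\mathcal Z$, then $i$ has degree at least three in $E$.* If $i$ has no neighbour, then $x_i$ is positive on $\mathcal Z$ only at $\{i\}$. If $j$ is its only neighbour, the same holds for $x_i(1-x_j)$. Both cases contradict (7).

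Suppose $i$ has exactly two neighbours $j$ and $k$. The functions $x_i(1-x_k)$ and $x_i(1-x_j)$ force the members $\{i,ij\}$ and $\{i,ik\}$, where $ij$ abbreviates $\{i,j\}$ and so on. Then $x_ix_j$ and $x_ix_k$ force the members $\{ij,ijk\}$ and $\{ik,ijk\}$. These are four members inside a family of four sets, again contradicting (7).

*Step 4: counting.* Let $\mathcal Z$ contain $n_1$ singletons, and let $n_0\in\{0,1\}$ record whether it contains $\emptyset$. Step 3 gives $|E|\ge3n_1/2$. By (8) and Step 2,

$$|\mathcal A|=\sum_A\mu(A)+\sum_A\bigl(1-\mu(A)\bigr)\ge n_{\rm big}+\frac{|E|}2+\frac{n_1}4+n_0\ge n_{\rm big}+n_1+n_0=|\mathcal Z| .$$

This contradiction completes the proof. ■

## 7 Conclusions

The description of [8] extends, with coefficients from a finite set, to exactly those classes of knapsacks on which $m$ is bounded. For $m=2$ the facets have a simple graph theoretic form. For $m>2$ our description is complete, but it does not single out the facets. For the upper bound constraint, raising the right hand side from 2 to 3 increases the number of facets from $\Theta(n^2)$ to $2^{\Theta(n^2)}$. With additional variables, the natural extension (6) is optimal.

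Two questions remain open. The worst-case bit size of a ratio of facet coefficients lies between $\Omega(m)$ and $O(m^3\log m)$, and we have not determined its order. We also do not know whether $|\mathcal F|$ inequalities are always necessary when four or more items fit.
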